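# Static Index Rules for Call Centers with Transfers: How Much Can Dynamic Routing Gain?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the value-based call center model of Ata and Kaşıkaralar (2026), whose dynamic policy improves on the best of seven index rules by 0.10% to 1.06%. We ask how much dynamic routing can gain over the best of *all* index rules with fixed weights and fixed tie-breaking. Rates are constant, service is preemptive, and the system size and the horizon are large. Value is measured relative to answering no calls, and serving a caller is assumed to be no worse than letting the caller abandon.

Without transfers, the worst-case ratio of the best index rule to the optimum is exactly
$$
\rho(\gamma)=1-\frac{1-\gamma^{-1}}{4(1+\gamma^{-1/4})},
$$
where $\gamma\ge 1$ measures how far the service rates are from product form. This ratio decreases from $1$ to $3/4$. With at most one transfer per call and $K$ agent pools, the worst-case ratio lies between $1/(K+1)$ and $1/K$, and it equals $1$ for a single pool. Dynamic routing can therefore gain a factor of at most $4/3$ without transfers, and a factor arbitrarily close to $K$ with them.

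## 1 Introduction

Skill-based routing decides which agent pools work on which classes of callers. A common way to decide is an *index rule*. Each class–pool pair receives a weight, and agents are assigned so as to maximize the total weight. The $c\mu$ rule, the $c\mu/\theta$ rule, fastest-server-first and all static priority rules have this form.

Ata and Kaşıkaralar (2026) study a call center in which a first service may end in a transfer and the manager maximizes the value of service. They compute a dynamic policy from a Brownian control problem. In three calibrated test problems it beats the best of seven index rules by 0.10%, 0.48% and 1.06%. Their comparison leaves two questions open. Could other weights do as well as dynamic routing? And how large can the margin become in other networks? We answer both at first order in the system size, for constant rates and long horizons.

Our first result concerns the planning linear program. If it has a unique solution and the activities of that solution contain a cycle, then every index rule loses a fixed fraction of the optimum. This holds even if the system oscillates under the rule. Each nominal plan reported by Ata and Kaşıkaralar contains a cycle.

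The second result determines the worst possible loss without transfers. Some priority rule always earns the fraction $\rho(\gamma)$ of the optimum. A network with two classes and two pools shows that no index rule can guarantee more. For example, $\rho(1.1)\approx0.989$ and $\rho(2)\approx0.932$.

The third result shows that transfers remove any constant bound. Some priority rule earns at least $1/(K+1)$ of the optimum, but there are networks in which no index rule earns noticeably more than $1/K$. In those networks, even adaptive switching among $m$ index rules earns at most about $m/K$. The guarantees with transfers require that no activity has a negative reward (Assumption 1), which holds for the bank data of Ata and Kaşıkaralar.

Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 introduces the fluid model and treats cycles. Section 5 constructs the priority rules, Section 6 gives the matching examples, and Section 7 collects the bounds. Two derivations are deferred to the appendices.

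## 2 Literature Review

Index rules are best understood for one pool. Klimov (1974) proves that a priority rule is optimal for a single server with feedback. Atar, Giat and Shimkin (2010, 2011) prove that the $c\mu/\theta$ rule is optimal at fluid scale for one many-server pool with abandonment and no transfers. Our single-pool result adds transfers to that setting. For restless bandits, Weber and Weiss (1990) and Verloop (2016) obtain asymptotic optimality under a global attractor condition. We assume no such condition.

With several pools, a particular rule can fail, as Harrison (1998) shows for the $c\mu$ rule. Our negative results apply to all weights at once. The closest positive result is that of Stolyar and Yudovina (2012). They give priority to the leaves of an activity tree, in an underloaded nonpreemptive system without abandonment. Aveklouris, DeValve and Ward (2021) use a similar order to implement the extreme points of a matching program. Lemmas 3 and 4 adapt this leaf-first idea. Our contribution lies in the cases it does not cover, namely cycles and transfers.

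Atar, Mandelbaum and Shaikhet (2006) show that dynamic policies can exploit cycles to keep queues empty. Gurushankar (2026) gives an asymptotically optimal index policy for a related assignment model, with ties randomized to reproduce the planned rates. Such tie-breaking lies outside the class we study. Arnosti, Niazadeh, Nuti and Simon (2026) prove guarantees for static priorities in dynamic matching with abandonment. We know of no earlier tight worst-case ratio for the best index rule in a multi-pool many-server system.

Two of our tools come from optimization. Extreme points with at most one cycle per component are used by Lenstra, Shmoys and Tardos (1990), and the constant $3/4$ also arises in rounding budgeted allocations (Chakrabarty and Goel, 2010). Adding capacity constraints together is the surrogate relaxation of Glover (1968). The factor $K+1$ is familiar from $K$-dimensional knapsack problems (Kellerer, Pferschy and Pisinger, 2004).

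## 3 Model

We use the model of Ata and Kaşıkaralar (2026) with constant rates. There are $I$ classes, each either *original* or *rework*, and $K$ pools. The $J$ *activities* are the edges of a simple bipartite graph between classes and pools. Activity $j$ is the service of class $b(j)$ by pool $s(j)$, at exponential rate $\mu_j>0$. An activity is original or rework according to its class.

In the $n$th system, original class $i$ has Poisson arrivals at rate $n\lambda_i+o(n)$, where $\lambda_i>0$. Rework classes have no external arrivals, and we set $\lambda_i=0$ for them. Pool $k$ has $N_k=n\nu_k+o(n)$ agents, where $\nu_k>0$. This includes the Halfin–Whitt scaling.

A caller who completes original activity $j$ moves to rework class $l$ with probability $P_{jl}$ and otherwise leaves. All other entries of $P$ are zero. Waiting callers of class $i$ abandon at rate $\theta_i>0$. Let $\Theta=\operatorname{diag}(\theta)$, and let $\omega$ be the smallest of all the $\mu_j$ and $\theta_i$. Define
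$$
A_{kj}=\mathbf 1\{s(j)=k\},\qquad C_{ij}=\mathbf 1\{b(j)=i\},\qquad R_{ij}=\mu_j(C_{ij}-P_{ji}).
$$

The system starts empty, and $X(t)$ counts the callers present in each class. A policy chooses, without anticipation, the numbers $\psi(t)\in\mathbb Z_+^J$ of agents working on the activities, subject to $C\psi\le X$ and $A\psi\le N$. Preemption is allowed. The queue lengths are $Y=X-C\psi$, and the drift of $X$ is $n\lambda+o(n)-R\psi-\Theta Y$.

### 3.1 System Manager's Objective

A completion of activity $j$ earns $v_j>0$ if it ends the call. It costs $\kappa_{jl}\ge0$ if it leads to a transfer to class $l$. Its mean value is therefore $\bar v_j=(1-\sum_lP_{jl})v_j-\sum_lP_{jl}\kappa_{jl}$. A waiting caller costs $c_i\ge0$ per unit time, including the abandonment penalty. The expected net value is
$$
\Pi^{n,T}=\mathbb E\int_0^T\Big(\sum_j\bar v_j\mu_j\psi_j(t)-c\cdot Y(t)\Big)dt .
$$

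We fold the waiting costs into the rewards by setting
$$
r_j=\bar v_j+\frac{c_{b(j)}}{\theta_{b(j)}}-\sum_lP_{jl}\frac{c_l}{\theta_l},\qquad
U(\psi)=\sum_jr_j\mu_j\psi_j,\qquad
\bar\psi^{n,T}=\frac1{nT}\,\mathbb E\int_0^T\psi(t)\,dt .
$$
Appendix A shows that $\mathbb EX(T)=O(n)$, uniformly in $T$ and in the policy. Integrating the drift and eliminating $Y$ then gives
$$
\frac{\Pi^{n,T}}{nT}=U(\bar\psi^{n,T})-\sum_i\frac{\lambda_ic_i}{\theta_i}+o(1),\qquad n,T\to\infty. \tag{1}
$$
Thus $U$ is the value added relative to answering no calls. When $c=0$, as in all our examples, it is the net value itself.

A policy *earns at least* $a$ if $\liminf U(\bar\psi^{n,T})\ge a$. It *earns at most* $a$ if $\limsup U(\bar\psi^{n,T})\le a$. Here $n,T\to\infty$ at arbitrary relative rates.

**Assumption 1.** Every activity has $r_j\ge0$.

We make this assumption throughout. It is automatic for rework activities and for networks without transfers. In the data of Ata and Kaşıkaralar, every original activity transfers fewer than 19% of its calls and has $v_j\ge2.28$. Moreover, $\kappa_{jl}\le0.9$ and $1.3\le c_i/\theta_i\le9.2$. Hence $r_j\ge0.81(2.28)+1.3-0.19(10.1)>0$.

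### 3.2 Benchmark Policies

An *index rule* with weights $w\in\mathbb R^J$ uses, in state $x$, the allocation
$$
\phi^w(x,N)=\arg\max\{w\cdot\psi:\ \psi\ge0,\ C\psi\le x,\ A\psi\le N\}. \tag{2}
$$
Ties are broken by maximizing or minimizing the coordinates of $\psi$ in a fixed order. The weights may depend on all the model data.

A *priority rule* goes down a fixed list of activities and gives each as many agents as possible. Unlisted activities are not used. This is an index rule, since it is (2) with $w=0$ and suitable tie-breaking.

The constraint matrix of (2) is totally unimodular, so every edge of the feasible polytope has a direction $d\in\{0,\pm1\}^J$. One small perturbation of $w$ therefore reproduces the tie-breaking in all states and makes $w\cdot d\ne0$ for every such $d\neq0$. Standard linear programming then gives three facts.

- The solution $\phi^w$ is a vertex, and it is integral when $x$ and $N$ are. Its support is a forest, since flow could be shifted both ways around any cycle in the support.
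- The map $\phi^w$ is positively homogeneous, piecewise linear and Lipschitz.
- There are finitely many index rules, since $\phi^w$ depends only on the signs of the numbers $w\cdot d$.

## 4 Approximating Fluid Model

Consider the planning problem
$$
W^*=\max\{U(\psi):\ \psi\ge0,\ R\psi\le\lambda,\ A\psi\le\nu\}. \tag{3}
$$
We call its feasible points *plans*. Under any policy, every limit point of $\bar\psi^{n,T}$ is a plan, so no policy earns more than $W^*$.

The planning problem of Ata and Kaşıkaralar has $R\psi=\lambda$ in place of $R\psi\le\lambda$. Their *heavy traffic assumption* is that this version has a unique solution and that the solution fills every pool.

The following lemma is standard in kind. Appendix A gives the proof.

**Lemma 1.** Suppose a stationary Markov policy uses $n\phi(X/n)+o(n)$ agents, uniformly in $X$, where $\phi$ is bounded and Lipschitz. Then every sequence $(n,T)\to\infty$ has a subsequence along which $\bar\psi^{n,T}\to\mathbb E\phi(x(0))$. Here $(x(t))_{t\in\mathbb R}$ is a bounded stationary process whose paths solve
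$$
\dot x=\lambda-R\psi-\Theta Y,\qquad \psi=\phi(x),\qquad Y=x-C\psi. \tag{4}
$$

The lemma applies to index rules with $\phi=\phi^w(\cdot,\nu)$. We call the paths of $x$ *fluid paths*. We control them with the next observation.

**Lemma 2.** Let $g:\mathbb R\to\mathbb R$ be bounded and Lipschitz. If $\dot g\le-\omega g$ almost everywhere on $\{g>0\}$, then $g\le0$.

*Proof.* If $g(t_0)>0$, then $g(t)\ge g(t_0)e^{\omega(t_0-t)}$ for all $t<t_0$. This contradicts boundedness. ∎

**Proposition 1.** Some policy earns $W^*$.

*Proof.* Let $\psi^*$ be an optimal plan and let $x^*=C\psi^*$. Reserve $n\psi_j^*+o(n)$ agents for activity $j$, and let each class fill its reserved groups in a fixed order.

If an original class has $x_i<x_i^*$ on a fluid path, it has no queue, and
$$
\dot x_i\ge\sum_{j:\,b(j)=i}\mu_j(\psi_j^*-\psi_j)\ge\omega(x_i^*-x_i).
$$
Lemma 2 gives $x_i\ge x_i^*$, so $\psi_j\equiv\psi_j^*$ for all original activities. The rework classes then receive their planned inflows, and the same argument applies to them. ∎

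### 4.1 Cycles in the Optimal Plan

An index rule uses a forest at each instant. It might still reproduce a cyclic plan on average, by oscillating among forests. The next theorem excludes this.

**Theorem 1.** Suppose (3) has a unique solution $\psi^*$ and its support contains a cycle. Then there is $\varepsilon>0$ such that every index rule earns at most $W^*-\varepsilon$.

*Proof.* Write $\zeta=(\psi,Y,Z)$, where $Z=\nu-A\psi$. Define
$$
B_0\zeta=(R\psi+\Theta Y,\ A\psi+Z),\qquad B_1\zeta=(C\psi+Y,\ 0).
$$
Plans correspond to nonnegative solutions of $B_0\zeta=(\lambda,\nu)$. Let $\zeta^*$ correspond to $\psi^*$, and let $S$ be its support. Since $\zeta^*$ is an extreme point, the columns of $B_0$ indexed by $S$ are independent. Equation (4) reads $B_1\dot\zeta+B_0\zeta=(\lambda,\nu)$.

There are finitely many index rules. So if the theorem fails, some index rule has a process as in Lemma 1 with $U(\mathbb E\psi(0))=W^*$. Stationarity gives $B_0\mathbb E\zeta(0)=(\lambda,\nu)$, and uniqueness gives $\mathbb E\zeta(0)=\zeta^*$. Almost surely, then, the coordinates of $\zeta$ outside $S$ vanish at all times.

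Fix such a path and put $u=(\zeta-\zeta^*)_S$. A left inverse of the independent columns gives
$$
u=Q\dot u \tag{5}
$$
for a constant matrix $Q$. Applying the adjugate of $\mathrm{Id}-Q\partial_t$ shows that each coordinate solves $\det(\mathrm{Id}-Q\partial_t)u_j=0$ in the sense of distributions. This linear equation has constant coefficients, and its constant term is $1$. Hence $u$ is real analytic.

The product of the $\psi_j(t)$ around the cycle is zero for every $t$, because $\psi(t)$ is supported on a forest. By analyticity, one factor vanishes identically, so $u_j\equiv-\psi_j^*<0$ for that activity. But (5) gives $t^{-1}\int_0^tu=Q(u(t)-u(0))/t\to0$, a contradiction. ∎

**Corollary 1.** Consider the planning problem with $R\psi=\lambda$ and objective $\sum_j\bar v_j\mu_j\psi_j$. Suppose it has a basic optimal solution with $I+K$ positive activities, positive pool prices $z_k$, and negative reduced costs for all other activities. If the class prices satisfy $y_i>-c_i/\theta_i$ for all $i$, then the conclusion of Theorem 1 holds.

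*Proof.* The numbers $y_i+c_i/\theta_i$ and $z_k$ are positive dual prices for (3), with the same reduced costs. By complementary slackness, the basic solution is the unique solution of (3). Its $I+K$ edges on $I+K$ nodes contain a cycle. ∎

Ata and Kaşıkaralar (2026, Appendix G) verify the hypotheses on the basis, the pool prices and the reduced costs for each of their 96 intervals. The condition on $y$ says that no class is better left to abandon. We have not checked it on their data.

## 5 Construction of Priority Rules

### 5.1 Networks Without Transfers

For a cycle of original activities $j_1,\dots,j_{2p}$, define its *gain* as
$$
\frac{\mu_{j_1}\mu_{j_3}\cdots\mu_{j_{2p-1}}}{\mu_{j_2}\mu_{j_4}\cdots\mu_{j_{2p}}}
$$
or the reciprocal, whichever is at least $1$. All gains equal $1$ exactly when each original service rate is a class factor times a pool factor.

**Theorem 2.** Suppose there are no transfers and every cycle has gain at most $\gamma$, where $\gamma\ge1$. Then some priority rule earns at least $\rho(\gamma)W^*\ge\frac34W^*$.

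The first of two lemmas also holds with transfers.

**Lemma 3.** Consider a fluid path of a priority rule and a listed activity $j$. Suppose class $b(j)$ has constant inflow, and every earlier activity that shares its class or pool has a constant allocation. Let $\lambda'$ and $\nu'$ be the inflow and the pool capacity that these earlier activities leave over. Then $\psi_j\equiv\min(\lambda'/\mu_j,\nu')$.

*Proof.* Let $g\ge0$ be the amount of class $b(j)$ not assigned to earlier activities. Then $\psi_j=\min(g,\nu')$ and $\dot g=\lambda'-\mu_j\psi_j-h$. Here $h$ is the outflow through later activities and abandonment. It satisfies $h\ge\omega(g-\psi_j)$, and it vanishes when $g=\psi_j$. Boundedness of $g$ forces $\lambda'\ge0$.

Put $a=\min(\lambda'/\mu_j,\nu')$. When $g<a$ we have $\dot g\ge\mu_j(a-g)$, so Lemma 2 gives $g\ge a$. This settles the case $a=\nu'$. Otherwise $\lambda'=\mu_ja$, so $\dot g\le-\omega(g-a)$, and Lemma 2 gives $g\equiv a$. ∎

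**Lemma 4.** Without transfers, if a plan $\psi$ is supported on a forest, then some priority rule earns at least $U(\psi)$.

*Proof.* We may replace $\psi$ by an extreme plan that is optimal among those supported in the same forest. Each tree of its support then has at least as many tight constraints as edges. So each tree has at most one node whose constraint is slack. Root the tree at that node, or anywhere if there is none, and list the edges by decreasing depth.

Suppose the edges before $j$ receive their planned allocations. Since $\psi$ is feasible, the allocation that Lemma 3 gives to $j$ is at least $\psi_j$. The deeper endpoint of $j$ is tight, and all its other support edges precede $j$. Hence the allocation is exactly $\psi_j$. Induction and Lemma 1 finish the proof. ∎

Together with Theorem 1, this gives an exact criterion. Without transfers and with a unique optimal plan, some index rule earns $W^*$ if and only if that plan is supported on a forest.

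*Proof of Theorem 2.* Take an optimal extreme plan $\psi$ and optimal dual prices $p_u\ge0$, one for each node $u$. Let $M_{uj}$ be the coefficient of $\psi_j$ in the constraint of $u$. It is $\mu_j$ at the class of $j$ and $1$ at its pool. Complementary slackness gives $r_j\mu_j=\sum_up_uM_{uj}$ on the support.

The support columns are independent, so each component of the support has at most one cycle. We break the cycles separately.

Consider a cycle of length $\ell\ge4$, in which edge $j$ joins nodes $j$ and $j+1$ modulo $\ell$. Orient it so that
$$
\Gamma=\prod_j\frac{M_{jj}}{M_{j+1,j}}\in[1,\gamma].
$$
The value of edge $j$ splits as $\alpha_j+\alpha'_j$, where
$$
\alpha_j=p_jM_{jj}\psi_j,\qquad \alpha'_j=p_{j+1}M_{j+1,j}\psi_j .
$$
Then $\prod_j\alpha_j=\Gamma\prod_j\alpha'_j$. Rotate the numbering so that $\alpha_1$ is the smallest $\alpha_j$. By the arithmetic–geometric mean inequality, the value of the cycle satisfies
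$$
\sum_j(\alpha_j+\alpha'_j)\ge\ell\alpha_1(1+\Gamma^{-1/\ell})\ge4\alpha_1(1+\gamma^{-1/4}). \tag{6}
$$

Now define a direction $d$ on the cycle by $d_1=-1$ and
$$
M_{j+1,j}d_j+M_{j+1,j+1}d_{j+1}=0,\qquad 1\le j<\ell .
$$
Moving along $d$ leaves the loads of nodes $2,\dots,\ell$ unchanged. It changes the load of node $1$ at rate
$$
-M_{11}+M_{1\ell}d_\ell=-M_{11}(1-\Gamma^{-1})\le0 .
$$
So $\psi+td$ remains a plan until an edge of the cycle vanishes, which happens at some $t\le\psi_1$. The value lost is
$$
tp_1M_{11}(1-\Gamma^{-1})\le\alpha_1(1-\gamma^{-1}).
$$
By (6), this is at most the fraction $1-\rho(\gamma)$ of the cycle's value. Breaking every cycle leaves a plan on a forest with value at least $\rho(\gamma)W^*$. Lemma 4 completes the proof. ∎

The theorem extends to networks in which rework carries a limited share of the value. Say that the *rework ratio* is at most $\beta$ if every original activity $j$ satisfies
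$$
\sum_lP_{jl}\max_{j':\,b(j')=l}r_{j'}\le\beta r_j .
$$

**Corollary 2.** If every cycle of original activities has gain at most $\gamma$ and the rework ratio is at most $\beta$, then some priority rule earns at least $\rho(\gamma)W^*/(1+\beta)$.

*Proof.* By the flow constraints, the original activities of an optimal plan have value at least $W^*/(1+\beta)$. Apply the proof of Theorem 2 to the original activities with rewards $r_j$, and list no rework activity. ∎

### 5.2 Networks With Transfers

**Theorem 3.** Under Assumption 1, in every network with $K$ pools, some priority rule earns at least $W^*/(K+1)$. If $K=1$, some priority rule earns $W^*$.

A class is *partly served* by a plan if its completion rate lies strictly between zero and its inflow. A plan is *simple* if each class uses at most one activity and at most one class is partly served.

**Lemma 5.** For every simple plan $\psi^\circ$, some priority rule earns at least $U(\psi^\circ)$.

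*Proof.* List the activities in the support of $\psi^\circ$ in three groups:

1. the activities of the fully served original classes;
2. the rework activities, by decreasing $r_j\mu_j$;
3. the activity of the partly served original class, if there is one, which we call activity $0$.

By Lemma 3, the first group receives its planned allocations. Appendix B shows that, on almost every fluid path, $\psi_0$ is constant and at least $\psi_0^\circ$. Every rework class therefore has a constant inflow, which is at least its planned inflow.

Lemma 3 now applies to the second group. At each pool, the capacity left by the first group is filled in order of $r_j\mu_j$, up to the inflow of each class. This greedy allocation solves a fractional knapsack problem in which the planned rework allocation is feasible. Since $r\ge0$, each group earns at least its planned value. ∎

*Proof of Theorem 3.* Define the *size* of a vector $\psi\ge0$ as $\|\psi\|=\sum_j\psi_j/\nu_{s(j)}$. Every plan has size at most $K$. Every vector of size at most $1$ satisfies all the capacity constraints.

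For $\eta\ge0$, define, first for the rework classes and then for the original classes,
$$
y_i(\eta)=\max\Big\{0,\ \max_{j:\,b(j)=i}\Big(r_j-\frac{\eta}{\mu_j\nu_{s(j)}}+\sum_lP_{jl}y_l(\eta)\Big)\Big\}.
$$
Put $D(\eta)=\lambda\cdot y(\eta)$. Every plan satisfies
$$
U(\psi)-\eta\|\psi\|\le y(\eta)\cdot R\psi\le D(\eta).
$$
The function $D$ is continuous, nonnegative and nonincreasing. We may therefore fix $\eta$ with $D(\eta)=\eta$, and then $W^*\le(K+1)\eta$.

Select a maximizing activity for each class with $y_i>0$. For each such original class $i$, define a vector $\psi^{(i)}$ using the selected activities. It serves all arrivals of class $i$ and all their transfers to classes with $y_l>0$. Then
$$
U(\psi^{(i)})=\eta\|\psi^{(i)}\|+\lambda_iy_i .
$$

If the sum of these vectors has size at most $1$, it is a simple plan of value at least $D(\eta)=\eta$. Otherwise, add them one at a time until the size reaches $1$, scaling down the last one so that the size is exactly $1$. This is again a simple plan of value at least $\eta$. Lemma 5 proves the first claim.

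If $K=1$, each class has at most one activity. Take an optimal extreme plan with $q$ positive activities. Its tight constraints, restricted to these activities, have rank $q$. A tight class that receives no service has no inflow, so its restricted row is zero. The pool contributes only one row. Hence at least $q-1$ of the $q$ served classes are fully served. The plan is simple, and Lemma 5 applies. ∎

## 6 Worst-Case Test Problems

### 6.1 Two Classes and Two Pools

**Theorem 4.** For every $\gamma>1$ there is a network with two classes, two pools, no transfers and cycle gain $\gamma$ in which every index rule earns at most $\rho(\gamma)W^*$. The network satisfies the heavy traffic assumption.

*Proof.* Put $\chi=\gamma^{1/4}$. Let $\lambda_i=\chi^2+\chi$, $\nu_k=1+\chi$ and $c=0$, with arbitrary abandonment rates. Pool $i$ serves class $i$ at rate $\chi^2$ with value $1+1/\chi$. It serves the other class at rate $1$ with value $1+\chi$.

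Let $\psi^*$ equal $1$ on the two fast activities and $\chi$ on the two slow ones. All four constraints are then tight. The class prices $1$ and the pool prices $\chi$ make every reduced cost zero. Hence $\psi^*$ is optimal and $W^*=4\chi(1+\chi)$.

*Plans on forests.* Number the nodes modulo $4$ in the order class 1, pool 1, class 2, pool 2. Let edge $j$ join nodes $j$ and $j+1$. For a plan $\psi$, put $t_j=\psi_j/\psi_j^*-1$. Let $\sigma_j\ge0$ be the slack of node $j$ times its price. Then
$$
\sigma_j=-\chi^2t_j-\chi t_{j-1},\qquad W^*-U(\psi)=\sum_j\sigma_j .
$$
The first identity implies
$$
\sigma_j-\chi^{-1}\sigma_{j-1}+\chi^{-2}\sigma_{j-2}-\chi^{-3}\sigma_{j-3}=-(\chi^2-\chi^{-2})t_j .
$$
In particular, $\sigma=0$ forces $t=0$. So $\psi^*$ is the unique optimum, and the heavy traffic assumption holds. If the plan omits edge $j$, then $t_j=-1$ and
$$
W^*-U(\psi)\ge\chi^2-\chi^{-2}=(1-\rho(\gamma))W^*. \tag{7}
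$$

*No oscillations.* Fix an index rule. On each region where (2) has a fixed optimal basis, the basic activities form a forest with one basic slack variable in each tree. Increasing $x_i$ changes the variables alternately along the path from class $i$ to that slack. So, among the two allocations and the queue of class $i$, exactly one changes, and it increases at unit rate.

It follows that $\partial\dot x_i/\partial x_i\le-\omega$ almost everywhere. The planar Lipschitz vector field (4) thus has negative divergence. By the divergence theorem, it has no nonconstant periodic orbit.

By Poincaré recurrence, almost every fluid path is recurrent. By the Poincaré–Bendixson theory, a recurrent orbit in the plane is periodic or constant. Almost every fluid path is therefore constant. Its allocation is then a plan on a forest, and (7) and Lemma 1 finish the proof. ∎

### 6.2 Front Lines and Specialists

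In the remaining examples, all service rates, abandonment rates and original arrival rates $\lambda_i$ equal $1$. There are no costs or penalties. The *front-line* pools serve only original classes and have integer sizes $\nu_k$. The other pools serve only rework classes.

An *$m$-rule policy* applies one of $m$ given index rules at each instant. It may choose among them using the whole history.

**Lemma 6.** In such a network, under an $m$-rule policy, the front-line part of every limit point of $\bar\psi^{n,T}$ is a convex combination of at most $m$ nonnegative integer vectors. Each of these vectors respects the pool capacities.

*Proof.* Each original caller leaves its class at rate $1$, whether waiting or in service. So each original population is an $M/M/\infty$ queue under every policy, and
$$
\mathbb E|X_i(t)/n-1|\le e^{-t}+o(1)
$$
uniformly in $t$. The program (2) separates into a front-line part and a rework part. The front-line solution is Lipschitz, and it is integral when all original $x_i$ equal $1$. Averaging over time proves the claim. ∎

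**Theorem 5.** Let $K\ge2$, $p\in(0,1]$ and $\varepsilon>0$. There is a network with $K$ pools and transfer probabilities at most $p$, satisfying Assumption 1, in which every $m$-rule policy earns at most $(m/K+\varepsilon)W^*$. With one additional pool, the same bound holds in a network that also satisfies the heavy traffic assumption.

*Proof.* Fix $\delta\in(0,1/K)$. Pool 1 has size $1$ and serves the original classes $1,\dots,K$. Calls of class 1 are never transferred and have value $1$.

For $i\ge2$, a call of class $i$ is transferred with probability $p$ to rework class $i'$. Otherwise it has value $\delta$. Only pool $i$ serves class $i'$. That pool has size $p\delta$, and its completions have value $1/(p\delta)$.

Give the share $\delta$ of pool 1 to each class $i\ge2$ and the rest to class 1. This keeps every specialist pool full, so $W^*\ge K(1-\delta)$.

By Lemma 6, a limit point of an $m$-rule policy uses at most $m$ activities of pool 1. This limit point is a plan. Each class served at pool 1 yields at most $1$, apart from the completions of value $\delta$, which yield at most $K\delta$ in total. The policy therefore earns at most $m+K\delta$. Taking $\delta$ small proves the first claim.

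Now add a front-line pool of size $K-1$. It serves all original classes, with value $\delta$ and no transfers. Both bounds above remain valid.

If $R\psi=\lambda$, both front-line pools are full. Also, each class $i\ge2$ has at most the share $\delta$ of pool 1, since all its transfers must be served. Moving capacity of pool 1 from class 1 to class $i$ raises the objective at rate at least $1/\delta-1>0$. So the unique optimum gives each class $i\ge2$ the share $\delta$, and it fills every pool. ∎

That example relies on very unequal values. A large gap also occurs when the objective simply counts the calls resolved.

**Theorem 6.** For every $\beta>0$ and every integer $q\ge1$, there is a network in which every index rule earns at most $\big(\frac1{1+\beta}+\frac1q\big)W^*$. In this network all service rates and values equal $1$, the rework ratio is $\beta$, and the heavy traffic assumption holds.

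*Proof.* Put $p=\beta/(1+\beta)$. Take $q$ original classes and $q$ front-line pools of size $1$, with all $q^2$ activities present. Each activity transfers with probability $p$ to its own rework class. That class is served by its own pool, of size $p/q$. The rework ratio is $p/(1-p)=\beta$.

The only plan that serves every caller puts $1/q$ on each original activity. It fills all pools and has value $W^*=q$. By Lemma 6, a limit point of an index rule uses at most $q$ original activities. Its value is at most $q(1-p)+q(p/q)$. ∎

## 7 Summary of Results

The table gives the infimum, over the stated networks, of the fraction of $W^*$ earned by the best index rule. Assumption 1 is in force, and each lower bound is achieved by a priority rule.

| Networks | Worst-case fraction | Proof |
|---|---|---|
| No transfers, cycle gains at most $\gamma$ | exactly $\rho(\gamma)$ | Theorems 2 and 4 |
| No transfers | exactly $3/4$ | Theorems 2 and 4 |
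| Product-form original rates, rework ratio at most $\beta$ | exactly $1/(1+\beta)$ | Corollary 2 and Theorem 6 |
| Transfers, one pool | $1$ | Theorem 3 |
| Transfers, $K\ge2$ pools | between $1/(K+1)$ and $1/K$ | Theorems 3 and 5 |

We have not closed the gap in the last row. Our results concern constant rates, so they do not give a numerical bound for the time-varying test problems of Ata and Kaşıkaralar.

Some restriction on tie-breaking is necessary, since with zero weights and unrestricted tie-breaking every policy would be an index rule. This matters for their nominal-plan rule. Its weights on the basic activities are a class term plus a pool term, so they tie around every basic cycle. Our negative results cover that rule when its ties are broken in a fixed order.

## Appendix A Derivation of the Fluid Model

Let $L(x)$ be twice the original population plus the rework population. Every completion or abandonment lowers $L$ by at least $1$. Under any policy, the drift of $L(X)$ is therefore at most $2n\sum_i\lambda_i+o(n)-\omega L(X)/2$. Hence $\sup_t\mathbb EL(X(t))=O(n)$.

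*Proof of Lemma 1.* Let $\pi_{n,T}$ be the law of $X(\tau)/n$, where $\tau$ is independent of $X$ and uniform on $[0,T]$. The moment bound makes these laws tight. Pass to a subsequence with weak limit $\pi$. Since $\phi$ is bounded and continuous, $\bar\psi^{n,T}\to\int\phi\,d\pi$.

Extend the vector field (4) to a Lipschitz field on $\mathbb R^I$, and let $\Phi_t$ be its flow. If $X(0)/n\to x$, then $X(t)/n\to\Phi_t(x)$ in probability for each $t\ge0$ (Kurtz, 1970). Indeed, the martingale part of $X/n$ has variance $O(1/n)$ on bounded intervals, and Gronwall's inequality applies.

The laws of $X(\tau)$ and $X(\tau+t)$ differ by at most $t/T$ in total variation. Passing to the limit shows that $\pi$ is invariant under $\Phi_t$.

Along solutions of (4) we have $\frac{d}{dt}L(x)\le2\sum_i\lambda_i-\omega L(x)/2$. So $\pi$ is supported in the compact set $\{x\ge0:L(x)\le4\sum_i\lambda_i/\omega\}$. The process $x(t)=\Phi_t(x(0))$ with $x(0)\sim\pi$ has the required properties. ∎

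## Appendix B Derivation of the Lowest-Priority Allocation

We complete the proof of Lemma 5 by showing that $\psi_0$ is almost surely constant and at least $\psi_0^\circ$. The difficulty is that activity $0$ may create rework that has priority over it at its own pool.

Call its class $0$, and put $f=\mu_0\psi_0$ and $f^\circ=\mu_0\psi_0^\circ$. Let $\nu'$ be the capacity that the first group leaves at its pool. Number the rework classes listed at this pool $1,\dots,q$, in list order.

Each of these classes has one listed activity, with rate $\mu_l$ and allocation $\psi_l$. Its inflow is $\mu_la_l+P_lf$, where $\mu_la_l$ is the constant inflow from the first group and $P_l=P_{0l}$. The simple plan serves these classes fully. Hence
$$
f^\circ\le\lambda_0,\qquad \bar mf^\circ\le\nu'-\sum_la_l,\qquad\text{where }\ \bar m=\frac1{\mu_0}+\sum_l\frac{P_l}{\mu_l}. \tag{8}
$$
With $S_l=x_1+\dots+x_l$ and $S_0=0$, the priority rule gives
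$$
\psi_l=\min\big(x_l,(\nu'-S_{l-1})^+\big),\qquad \psi_0=\min\big(x_0,(\nu'-S_q)^+\big).
$$

**Step 1: these rework classes never wait.** Whenever $f=0$ and $\psi_h\ge a_h$, we have
$$
\dot x_h=-\mu_h(\psi_h-a_h)-\theta_h(x_h-\psi_h)\le-\omega(x_h-a_h). \tag{9}
$$
We show by induction that $\psi_l\ge a_l$ at all times. Assume this for all $h<l$, and put
$$
g=\max\{a_l-x_l,\ a_l-\nu'+S_{l-1}\}.
$$
Consider a time at which $g>0$.

- If the first term attains the maximum, then $S_l\le\nu'$, so $\psi_l=x_l$. The derivative of this term is at most $-\mu_lg$.
- If the second term attains the maximum, then $S_l\ge\nu'$, so $f=0$. By (9), its derivative is at most $-\omega(S_{l-1}-\sum_{h<l}a_h)$. By (8), this is at most $-\omega g$.

Lemma 2 gives $g\le0$, and hence $\psi_l\ge a_l$.

Now put $g=S_q-\nu'$. When $g>0$ we have $f=0$, so (8) and (9) give $\dot g\le-\omega g$. Lemma 2 yields $S_q\le\nu'$. Thus $\psi_l=x_l$ for all $l$.

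**Step 2: the flow $f$ is constant.** What remains is in effect a single-class fluid queue with phase-type service, of the kind studied by Long and Zhang (2014). We give a direct argument.

If $P_l=0$, boundedness forces $x_l\equiv a_l$. For the other classes, put $f_l=\mu_l(x_l-a_l)/P_l$, so that $\dot f_l=\mu_l(f-f_l)$. Let $Y_0=x_0-\psi_0$.

Almost everywhere on $\{Y_0=0\}$ we have $\dot Y_0=0$, and so $\dot f=\mu_0(\lambda_0-f)$. On the open set $\{Y_0>0\}$ the pool is full:
$$
\frac f{\mu_0}+\sum_l\frac{P_lf_l}{\mu_l}=\nu'-\sum_la_l. \tag{10}
$$
Differentiating gives $\dot f=\mu_0\sum_lP_l(f_l-f)$ there.

Put $e=f-\lambda_0$, $e_l=f_l-\lambda_0$ and
$$
H=\frac{e^2}{\mu_0}+\sum_l\frac{P_le_l^2}{\mu_l}.
$$
Since $\sum_lP_l\le1$, almost everywhere on $\{Y_0=0\}$ we have
$$
\dot H=-2e^2+2\sum_lP_le_l(e-e_l)\le-e^2-\sum_lP_le_l^2\le-\omega H .
$$
On $\{Y_0>0\}$ we have
$$
\dot H=-2\sum_lP_l(f-f_l)^2\le0 .
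$$
Thus $H$ is bounded, stationary and nonincreasing, so it is almost surely constant.

If $H=0$, then $f\equiv\lambda_0$. If $H>0$, then $Y_0>0$ and $f_l=f$ almost everywhere. In that case (10) and continuity give $\bar mf\equiv\nu'-\sum_la_l$. In both cases $f$ is constant, and (8) gives $f\ge f^\circ$. ∎
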